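# Using Sparring Responses to Learn beyond Pretty-Good Opponents

Claude

*Autonomous unpublished manuscript*

## Abstract

A response function models an opponent who adapts to the strategy she faces. Davis, Burch, and Bowling proved that no-regret learning against a δ-pretty-good response finds a strategy within 2δ of optimal. That condition excludes exact guarantees for standard models of bounded rationality, such as the logit response. We extend their theorem to opponents who trade utility against an arbitrary cost, with a precision drawn from an arbitrary distribution. The learner trains against a different distribution of precisions, which we construct explicitly. The error is 2δ + ΔD, where Δ is the range of utilities and D measures how far the survival function of the precision is from convex. The new term vanishes for every nonincreasing density, and it is optimal for every distribution. Reducing it by any constant fraction of Δ takes exponentially many calls to the opponent, and is NP-hard even for logit opponents. We also obtain a guarantee for training against UCB, the bandit rule underlying UCT.

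## Introduction

Opponents in extensive-form games seldom play a best response. They adapt to our strategy with limited information and effort, and a strategy chosen with this in mind can earn more than a Nash equilibrium. Davis, Burch, and Bowling (2014) describe such an opponent by a response function $f$. Their algorithm CFR-$f$ runs a no-regret learner while the opponent answers each iterate with $f$. Their main theorem says that the average strategy approaches a value within $2\delta$ of optimal, provided the opponent can never gain more than $\delta$ by responding to the wrong strategy.

Most boundedly rational opponents can gain in this way, since they react more sharply to a weakness when they overestimate it. For such opponents the error $2\delta$ can exceed everything there is to gain over equilibrium play. Moreover, optimizing against a logit opponent of known precision is NP-hard (Milec et al. 2021).

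In this paper, we show that variation in the opponent's precision can remove both obstacles. We consider opponents who balance utility against any cost function, and we associate a number $D\in[0,1]$ with each distribution of precisions. Any no-regret algorithm, trained against a suitable sparring opponent, approaches a value within $2\delta+\Delta D$ of optimal. The theorem of Davis et al. is the case of zero cost and infinite precision. Uniform, exponential, and half-normal precisions all have $D=0$, so logit and probit populations of these kinds can be exploited optimally.

We then prove two lower bounds that match the term $\Delta D$ for every distribution. Finally, we apply the method to a Monte Carlo opponent who uses UCB.

## Background

We consider finite two-player **zero-sum extensive-form games** with perfect recall. Let $\Sigma_1$ and $\Sigma_2$ be the sets of mixed strategies, which represent all behavioral strategies. Player 1's expected utility $u(x,y)$ is bilinear, and player 2 receives $-u(x,y)$. Utilities lie in $[u_{\min},u_{\max}]$, and $\Delta=u_{\max}-u_{\min}$.

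If the players use $x_t$ and $y_t$ on iterations $t=1,\dots,T$, the **average regret** of player 1 is

$$R^T=\frac1T\max_{z\in\Sigma_1}\sum_{t=1}^T\big(u(z,y_t)-u(x_t,y_t)\big),$$

and the **average strategy** is $\bar x=\frac1T\sum_t x_t$. **Counterfactual Regret Minimization** (CFR) guarantees $R^T\le\Delta|\mathcal I|\sqrt{A/T}$ against any sequence $y_t$, where player 1 has $|\mathcal I|$ information sets with at most $A$ actions each (Zinkevich et al. 2007).

A **response function** is a map $f:\Sigma_1\to\Sigma_2$, and its **response value function** is $v_f(x)=u(x,f(x))$. It is **δ-pretty-good** if

$$u(x,f(x))\le u(x,f(x'))+\delta\qquad\text{for all }x,x'\in\Sigma_1.$$

Theorem 1 of Davis et al. states that if $f$ is δ-pretty-good, $y_t=f(x_t)$, and $R^T\le\varepsilon$, then $v_f(\bar x)\ge\sup v_f-\varepsilon-2\delta$. Their Theorem 2 treats random responses whose mean is δ-pretty-good.

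The **logit response** with **precision** $\lambda$ plays each option with probability proportional to $\exp(\lambda\cdot\text{its expected utility})$ (McKelvey and Palfrey 1995). Populations with varying precision were studied by Rogers, Palfrey, and Camerer (2009).

Throughout, $U$ is uniform on $(0,1)$ and independent of all other random variables.

## Using the Opponent as a Training Partner

CFR-$f$ trains against the same opponent that it is evaluated against. A small example shows that this can be the wrong choice.

Player 1 chooses a probability $x\in[0,1]$. Player 2 has a free action, which gives $u=x/2$, and an action of cost $1/2$, which gives $u=-x/2$. She takes the second action when $\lambda x>1/2$, where her precision $\lambda$ is uniform on $(0,1)$. The value of $x$ is then

$$x/2-(x-1/2)_+,$$

with maximum $1/4$ at $x=1/2$. Against the mean response to $x$, however, switching from $x$ to $1$ gains at least $(1-x)^2/2$. The average strategy of every no-regret learner therefore tends to $1$, whose value is $0$. Training against the single precision $\lambda=1$ leads instead to the optimum.

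Earlier work has identified the difficulty. Milec et al. (2021) showed that quantal responses which depend only on the ranking of actions are pretty-good, while logit responses are not. They also proved, by a reduction from Partition, that exact optimization against a logit opponent is NP-hard in zero-sum extensive-form games. Farina and Perdomo (2026) proved that no-regret learning reaches a stable mixture in general responsive environments, and asked when stability implies optimality.

The closest positive result that we know concerns learning opponents. Assos, Dagan, and Daskalakis (2024) showed that optimal play against continuous-time replicator dynamics in a zero-sum matrix game is a constant strategy, found by convex optimization. If time is read as precision, their payoff formula is our Lemma 2 for the entropy cost. Su and Vlatakis-Gkaragkounis (2026) study the surplus available against other regularized learners.

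Our upper bound combines the envelope formula (Milgrom and Segal 2002), Khinchine's (1938) representation of monotone densities, and a convexification in the spirit of Myerson's (1981) ironing. These tools are classical. Our contribution is the resulting learning guarantee for all costs and precision distributions, and the proof that its dependence on the distribution is optimal.

## Economical Responses

We first allow the training opponent to differ from the opponent used for evaluation.

**Definition 1.** *A function $v:\Sigma_1\to\mathbb R$ is **no-regret $e$-learnable from** a response function $g$ if every sequence $x_1,\dots,x_T$, with $y_t=g(x_t)$, satisfies*

$$v(\bar x)+R^T+e\ge\sup v.$$

For $v=v_f$ and $g=f$, this implies learnability in the sense of Davis et al. The following criterion is the usual argument for approximate supergradients.

**Lemma 1.** *Let $V:\Sigma_1\to\mathbb R$ be continuous and concave. Suppose that for all $x,z\in\Sigma_1$,*

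$$V(x)-e_1\le v(x)\le V(x)+e_2,\tag{1}$$

$$V(z)\le V(x)+u(z,g(x))-u(x,g(x))+e_3.\tag{2}$$

*Then $v$ is no-regret $e$-learnable from $g$, with $e=e_1+e_2+e_3$.*

*If instead each $y_t$ is random, with mean $g(x_t)$ given $x_t$ and the past, then for every $\gamma>0$ we have $v(\bar x)+R^T+e+\gamma\ge\sup v$ with probability at least $1-\exp(-T\gamma^2/(2\Delta^2))$.*

*Proof.* Let $z$ maximize $V$. When $y_t=g(x_t)$,

$$\begin{aligned}
\sup v&\le V(z)+e_2\\
&\le\frac1T\sum_{t}\Big(V(x_t)+u(z,g(x_t))-u(x_t,g(x_t))\Big)+e_2+e_3\\
&\le V(\bar x)+R^T+e_2+e_3\\
&\le v(\bar x)+R^T+e.
\end{aligned}$$

In the random case, the variables $u(z,y_t)-u(x_t,y_t)$ lie in $[-\Delta,\Delta]$. By the Azuma–Hoeffding inequality, the average of their conditional means exceeds their average by more than $\gamma$ with probability at most $\exp(-T\gamma^2/(2\Delta^2))$. Outside that event, the third line holds with $R^T+\gamma$ in place of $R^T$. □

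We now describe the opponents. Let $Y\subseteq\Sigma_2$ be nonempty and compact, and let $c:Y\to\mathbb R$ be a continuous **cost**, normalized so that $\min c=0$. Neither $Y$ nor $c$ has to be convex. For $\lambda\in(0,\infty]$, with the convention $c/\infty=0$, put

$$\phi_\lambda(x)=\min_{y\in Y}\big(u(x,y)+c(y)/\lambda\big).\tag{3}$$

**Definition 2.** *A family of maps $f_\lambda:\Sigma_1\to Y$, measurable in $\lambda\in(0,\infty]$, is a **δ-economical response** if for every $x$ and $\lambda$ there is a minimizer $y^\circ$ in (3) such that*

$$c(f_\lambda(x))\le c(y^\circ)\qquad\text{and}\qquad u(x,f_\lambda(x))\le u(x,y^\circ)+\delta.$$

Such an opponent decides how much to spend, and then comes within $\delta$ of the best strategy she can afford. Every δ-pretty-good response $f$ qualifies: take $c=0$, $f_\lambda=f$, and $Y$ the closure of the range of $f$. Negative entropy as the cost gives the logit response, with $\delta=0$. Other examples are divergences from a default strategy, dilated entropies on the game tree, and a price on the size of the abstraction in which she best-responds.

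Fix a minimizer as in Definition 2 for each $x$ and $\lambda$, and write $h_x(\lambda)=u(x,y^\circ)$. Since $f_\lambda(x)$ costs no more than $y^\circ$, the optimality of $y^\circ$ gives

$$h_x(\lambda)\le u(x,f_\lambda(x))\le h_x(\lambda)+\delta.\tag{4}$$

The quantity $h_x(\lambda)$ need not be concave in $x$. The function $\phi_\lambda$ is concave, as a minimum of linear functions plus constants. Averaging over lower precisions turns the first into the second.

**Lemma 2.** *The function $h_x$ is nonincreasing, and $\phi_\mu(x)=\mathbb E\,h_x(U\mu)$ for every $\mu\in(0,\infty]$.*

*Proof.* For $\lambda\in[0,\infty)$ let $\psi(\lambda)=\min_{y\in Y}(\lambda u(x,y)+c(y))$. This function is concave and Lipschitz, with $\psi(0)=0$. Evaluating the objective for $\lambda'$ at the minimizer for $\lambda>0$ gives

$$\psi(\lambda')\le\psi(\lambda)+(\lambda'-\lambda)h_x(\lambda).$$

So $h_x(\lambda)$ is a supergradient of $\psi$ at $\lambda$. It follows that $h_x$ is nonincreasing on $(0,\infty)$ and equals $\psi'$ almost everywhere. For finite $\mu$,

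$$\phi_\mu(x)=\frac{\psi(\mu)}{\mu}=\frac1\mu\int_0^\mu h_x(\lambda)\,d\lambda.$$

Both claims extend to infinity because $h_x(\infty)=\phi_\infty(x)=\min_{y\in Y}u(x,y)$. □

Now let the precision $\lambda$ have a distribution $\nu$ on $(0,\infty]$. We want to maximize

$$v_\nu(x)=\mathbb E_{\lambda\sim\nu}\,u(x,f_\lambda(x)).$$

Lemma 2 suggests looking for a random $\mu$ such that $U\mu$ is distributed approximately as $\lambda$.

**Definition 3.** *Let $S(t)=\Pr[\lambda>t]$, and let $\breve S$ be the greatest convex function below $S$ on $(0,\infty)$. The **convexity defect** of $\nu$ is*

$$D(\nu)=\sup_{t>0}\big(S(t)-\breve S(t)\big).$$

The defect is zero exactly when $\nu$ consists of a nonincreasing density on $(0,\infty)$ and a possible atom at $\infty$.

**Lemma 3.** *There is a random variable $\mu\in(0,\infty]$ with $\Pr[U\mu>t]=\breve S(t)$ for all $t>0$. For every nonincreasing $h:(0,\infty]\to[u_{\min},u_{\max}]$,*

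$$0\le\mathbb E\,h(U\mu)-\mathbb E\,h(\lambda)\le\Delta D(\nu).$$

*Proof.* The function $\breve S$ is convex with values in $[0,1]$, so it is nonincreasing. For each $s>0$, the line $t\mapsto S(s)(1-t/s)$ lies below $S$. Hence $\breve S(0+)\ge\sup_sS(s)=1$.

Let $\breve S''$ be the second derivative of $\breve S$, which is a nonnegative measure. Then

$$\breve S(t)=\breve S(\infty)+\int_{(0,\infty)}(s-t)_+\,\breve S''(ds).$$

Give $\mu$ the distribution $s\,\breve S''(ds)$ on $(0,\infty)$, and mass $\breve S(\infty)$ at $\infty$. Letting $t\downarrow0$ shows that the total mass is one. Also $\Pr[U\mu>t]=\mathbb E(1-t/\mu)_+=\breve S(t)$.

For real $r$, the set $J_r=\{t:h(t)<r\}$ is empty, all of $(0,\infty]$, an interval $(t,\infty]$, or a decreasing limit of such intervals. In each case

$$0\le\Pr[\lambda\in J_r]-\Pr[U\mu\in J_r]\le D(\nu).$$

The claim follows from $h(t)=u_{\max}-\int_{u_{\min}}^{u_{\max}}\mathbf 1[t\in J_r]\,dr$. □

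With this $\mu$, define the **sparring response** $g_\nu(x)=\mathbb E\,f_\mu(x)$. The distribution of $\mu$ depends only on $\nu$, so a learner who can call $f_\mu$ does not need to know the cost.

**Theorem 1.** *For every δ-economical response and every distribution $\nu$, the function $v_\nu$ is no-regret $(2\delta+\Delta D(\nu))$-learnable from $g_\nu$.*

*Proof.* Let $V(x)=\mathbb E\,\phi_\mu(x)$, which is concave and Lipschitz. Lemma 2 gives $V(x)=\mathbb E\,h_x(U\mu)$. By Lemma 3 and (4),

$$V(x)-\Delta D(\nu)\le\mathbb E\,h_x(\lambda)\le v_\nu(x)\le\mathbb E\,h_x(\lambda)+\delta\le V(x)+\delta.$$

This is (1) with $e_1=\Delta D(\nu)$ and $e_2=\delta$.

For $y=f_\mu(x)$, Definition 2 gives $u(x,y)+c(y)/\mu\le\phi_\mu(x)+\delta$. Therefore

$$\phi_\mu(z)\le u(z,y)+c(y)/\mu\le\phi_\mu(x)+u(z,y)-u(x,y)+\delta.$$

Averaging over $\mu$ gives (2) with $e_3=\delta$, and Lemma 1 applies. □

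The sparring response never has to be computed in full. One sample per iteration is enough.

**Theorem 2.** *On each iteration, draw a fresh copy $\mu_t$ of $\mu$, and let $y_t$ be $f_{\mu_t}(x_t)$ or any random strategy with that conditional mean. For every $\gamma>0$, with probability at least $1-\exp(-T\gamma^2/(2\Delta^2))$,*

$$v_\nu(\bar x)\ge\sup v_\nu-R^T-\gamma-2\delta-\Delta D(\nu).$$

*Proof.* The preceding proof verified (1) and (2), and $y_t$ has conditional mean $g_\nu(x_t)$. Apply the second part of Lemma 1. □

With CFR as the learner, $O((|\mathcal I|^2A+\log(1/p))\Delta^2/\varepsilon^2)$ calls therefore give error at most $2\delta+\Delta D(\nu)+\varepsilon$ with probability $1-p$. The table lists some cases.

| Precision $\lambda$ | Sparring precision $\mu$ | $D(\nu)$ |
|---|---|---|
| $\infty$ | $\infty$ | $0$ |
| Uniform on $(0,L)$ | $L$ | $0$ |
| Exponential | Sum of two independent copies of $\lambda$ | $0$ |
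| Uniform on $(L_0,L)$ | $L$ | $L_0/L$ |
| Uniform on $\{r,2r,\dots,kr\}$ | $kr$ | $1/k$ |

The first row, with $c=0$, recovers Theorems 1 and 2 of Davis et al. Their Theorem 2 is printed with $T^2$ in the exponent, but the concentration inequality used there gives $T$.

The second row identifies what unmodified CFR-$f$ computes against a 0-economical opponent of precision $L$: an optimal strategy against the uniform population of less precise opponents. The last row describes the first $k$ updates of follow-the-regularized-leader with step size $r$, run on the expected payoffs of a static strategy.

Both theorems also hold when $(Y,c)$ is random and independent of $\lambda$, since (1) and (2) can be averaged. Random linear costs give probit and the other additive random utility models.

## Lower Bounds

The constant in $2\delta$ cannot be reduced for the average strategy. Take three rows and the columns $(0,0,0)$, $(\delta,\delta,\delta)$, and $(-\delta,-\delta,0)$. Let $f$ choose the second column against row 3, the third column against the even mixture of rows 1 and 2, and the first column otherwise. This response is δ-pretty-good. Playing row 1 and then row 2 has zero regret, but the average has value $-\delta$ while the optimum is $\delta$.

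The term $\Delta D(\nu)$ is unavoidable in a stronger sense, for all efficient algorithms and already at $\delta=0$. Both proofs use the following construction.

Fix $\nu$ with $D=D(\nu)>0$, and let $0<\eta<D$. In one dimension, the convex minorant is the infimum over chords. So there are $0<t_1<t_2<t_3$ and $\theta\in(0,1)$, with $t_2=\theta t_1+(1-\theta)t_3$, such that

$$G_0=S(t_2)\quad\text{and}\quad G_1=\theta S(t_1)+(1-\theta)S(t_3)\quad\text{satisfy}\quad G_0-G_1>D-\eta.$$

Since $S$ is right-continuous, we may move each $t_i$ slightly to the right to make $\theta$ rational. A further small common shift ensures that no $t_i$ is an atom of $\nu$. Put $\tau=t_1/(2t_2)$.

Player 2 will have three kinds of option, and player 1's utility is the negative of her gain. At finite precision she maximizes the **score** $\lambda\cdot\text{gain}-\text{cost}$.

| Option | Expected gain | Cost | Score |
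|---|---|---|---|
| Pass | $0$ | $0$ | $0$ |
| Pay | $1$ | $t_2$ | $\lambda-t_2$ |
| Guess, correct with probability $\alpha$ | $\theta\alpha$ | $\theta t_1$ | $\theta(\alpha\lambda-t_1)$ |

At $\lambda=\infty$ she always pays. Two cases matter.

- **Low case: every guess has $\alpha\le\tau$.** A guess scores at most $\theta\tau(\lambda-t_2)-\theta t_1/2$. This is at least $\theta t_1/2$ below $\max(0,\lambda-t_2)$. She never guesses, and her expected gain is $G_0$.
- **High case: one guess has $\alpha=1$ and any others have $\alpha=0$.** She passes below $t_1$, guesses correctly between $t_1$ and $t_3$, and pays above $t_3$. Her expected gain is $G_1$.

Player 1 thus earns $G_0-G_1$ by offering a weakness that is cheap to exploit. We make that weakness hard to find.

**Theorem 3.** *For every $\nu$, every $0<\eta<D(\nu)$, and every $n$, there is a game with $O_{\nu,\eta}(n)$ histories and $\Delta=1$, and a set of 0-economical responses, with the following property. Take any randomized algorithm that makes at most $T$ calls $(x,\lambda)\mapsto f_\lambda(x)$. For some response in the set, its output is within $D(\nu)-\eta$ of optimal with probability at most $(T+1)e^{-n\tau^2/2}$.*

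*Proof.* Let $q=\lceil2/\tau\rceil$. Chance announces a uniform $i\in\{1,\dots,n\}$. Player 1 privately chooses one of $q$ symbols, and player 2 passes, pays, or guesses the symbol. For a word $w\in\{1,\dots,q\}^n$, let $Y_w$ consist of three strategies: always pass, always pay, and guess $w_i$ at each $i$. Give them the costs in the table, and break ties in that order.

Against $x$, the guess is correct with probability $\alpha_w(x)=\frac1n\sum_ix(w_i\mid i)$. For fixed $x$ and uniform $w$, the summands are independent, lie in $[0,1]$, and have mean $1/q\le\tau/2$. Hoeffding's inequality gives

$$\Pr_w[\alpha_w(x)>\tau]\le e^{-n\tau^2/2}.$$

Fix the algorithm's random choices, and run it against an opponent who can only pass or pay. This produces at most $T$ queried strategies and one output, none depending on $w$. Except with probability $(T+1)e^{-n\tau^2/2}$, all of them are in the low case for $w$. The run against $Y_w$ is then identical, and its output has value $-G_0$. Playing $w$ has value $-G_1$. Averaging over the algorithm's random choices gives a word $w$ as claimed. □

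The same gap remains when nothing is hidden and the opponent uses the logit rule. We use the hardness of **Label Cover** (Arora et al. 1998; Raz 1998). An instance is a bipartite graph with a map $\pi_{ab}$ from left labels to right labels on each edge $(a,b)$. A labeling satisfies that edge if $\pi_{ab}$ maps the label of $a$ to the label of $b$. For every $\omega>0$ there are fixed finite label sets for which it is NP-hard to distinguish satisfiable instances from instances in which every labeling satisfies at most an $\omega$ fraction of the edges.

**Theorem 4.** *For every $\nu$ and every $0<\varepsilon<D(\nu)$, there is a constant $\Delta$ such that, in games with utility range $\Delta$, it is NP-hard to find a strategy within $(D(\nu)-\varepsilon)\Delta$ of $\sup v_\nu$. This holds for a 0-economical opponent who acts once and uses the logit response at each information set.*

*Proof.* Use the construction above with $\eta=\varepsilon/5$, and take Label Cover with a rational $0<\omega\le\eta\tau$. Let $q$ be the number of right labels.

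Chance draws a uniform edge $(a,b)$. Player 1 sees only $a$ and chooses a left label. Player 2 sees only $b$ and passes, pays, or guesses a right label. Her guess is correct if it is the image of player 1's label under $\pi_{ab}$. Multiply all gains by an integer $\Delta$, to be chosen below. Instead of charging the costs in the table, provide $\lceil e^{\Delta(t_2-\chi)}\rceil$ identical copies of each option of cost $\chi$.

The probability $p_b$ of reaching $b$ does not depend on player 1. The logit response to conditional expected gains is therefore 0-economical. Its cost, up to a constant, is $\sum_bp_b\sum_jy(j\mid b)\ln y(j\mid b)$.

The total logit weight of the copies of an option is between one and two times $e^{\Delta(t_2+\text{score})}$. Fix a finite $\lambda\notin\{t_1,t_2,t_3\}$. In both the low and the high case, the best score exceeds all others by at least some $m_\lambda>0$, which does not depend on the instance, the strategy, or $\Delta$. Player 2 chooses another option with probability at most

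$$\min\{1,\,2(q+1)e^{-\Delta m_\lambda}\}.$$

By dominated convergence, we can fix $\Delta$ so that this has expectation at most $\eta$ under $\nu$. Her expected gain at $b$, divided by $\Delta$, is then within $\eta$ of $G_0$ in the low case and within $\eta$ of $G_1$ in the high case.

Let $B(x)=\sum_bp_b\max_\ell\alpha_{b,\ell}(x)$, where $\alpha_{b,\ell}(x)$ is the probability that guess $\ell$ is correct at $b$. This is the expected fraction of edges satisfied by a randomized labeling, and it can be computed from $x$ in polynomial time. If $B(x)\le\omega$, Markov's inequality shows that the low case holds with probability at least $1-\eta$ over $b$. Gains are nonnegative, so

$$B(x)\le\omega\quad\Longrightarrow\quad v_\nu(x)/\Delta\le-G_0+2\eta.$$

In a satisfiable instance, playing a satisfying labeling puts every $b$ in the high case. Thus $\sup v_\nu/\Delta\ge-G_1-\eta$, and every $x$ with $B(x)\le\omega$ is more than $(D-4\eta)\Delta$ from optimal. Any strategy within $(D-\varepsilon)\Delta$ of optimal must therefore have $B(x)>\omega$. In an instance of the other kind, every $x$ has $B(x)\le\omega$. Testing whether $B(x)>\omega$ distinguishes the two. □

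A single finite precision has $D(\nu)=1$. Theorem 1 gives nothing in that case, and Theorem 4 shows that no polynomial-time algorithm can guarantee error $(1-\varepsilon)\Delta$ in all games unless P = NP. This adds a tight inapproximability result to the exact hardness proved by Milec et al.

## Monte Carlo Opponents

Davis et al. trained against UCT experimentally and left it without a guarantee. We treat the case of a single decision. Player 2 has $m\ge2$ actions at one information set, which is always reached, and utilities lie in $[0,1]$.

**UCB** with exploration constant $\beta$ samples each action once against $x$. It then repeatedly samples an action minimizing the **index** $\hat u_j-\beta/\sqrt{n_j}$, where $n_j$ counts the samples of action $j$ and $\hat u_j$ is player 1's average payoff in them. After $K$ samples, its response is $y^K=(n_j/K)_j$.

Grill et al. (2020) observed that visit counts in tree search track a regularized best response. Deterministic approximations of UCB's counts also appear in Khamaru and Zhang (2024). We prove the form of this approximation that Lemma 1 requires.

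**Theorem 5.** *Let $k>1$ and $2\ln k\le\beta^2\le k/m$. Let $v(x)=\mathbb E\,u(x,y^K)$ with $K=\lceil U^2k\rceil$. If each $y_t$ comes from a fresh run of UCB with $k$ samples against $x_t$, then with probability at least $1-e^{-T\gamma^2/2}$,*

$$v(\bar x)\ge\sup v-R^T-\gamma-O(\kappa),\qquad\kappa=\sqrt{m\ln(m\ln k)/k}.$$

*The implied constant is absolute.*

*Proof.* Use the cost $c(y)=2\beta(\sqrt m-\sum_j\sqrt{y_j})$ on the simplex, and let $V=\phi_{\sqrt k}$. Fix $x$, and write $u_j=u(x,j)$ and $u_*=\min_ju_j$. For real $K>0$, the minimizer $y^\circ(K)$ at precision $\sqrt K$ is characterized by

$$K\,y_j^\circ(K)=\beta^2/(u_j-a)^2,$$

where the multiplier $a<u_*$ increases with $K$.

Let $s(K)=u(x,y^\circ(K))-u_*\in[0,1]$. The displayed formula shows that $Ks(K)$ is nondecreasing, and Lemma 2 shows that $s$ is nonincreasing. Hence

$$|s(N)-s(K)|\le s(K)\,|K/N-1|.\tag{5}$$

Lemma 2 also gives

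$$s(k)\le\mathbb E\,s(U^2k)=V(x)-u_*\le2\beta\sqrt{m/k}.\tag{6}$$

Draw $k$ samples of each action in advance. Let $\zeta=\max_{j,\,n\le k}\sqrt n\,|\hat u_{j,n}-u_j|$, where $\hat u_{j,n}$ averages the first $n$ samples of $j$. Hoeffding's maximal inequality, applied to each range $2^i\le n<2^{i+1}$, gives

$$\Pr[\zeta>z]\le2m(1+\log_2k)e^{-z^2}.$$

So $\mathbb E\zeta=O(\sqrt{\ln(m\ln k)})$, and $\rho=\zeta/\beta$ exceeds $3/4$ with probability $O(m/k)$.

Suppose that $\rho\le3/4$ and that $K$ is an integer with $2m\le K\le k$. Let $a$ be the largest index of a selected action in steps $m+1,\dots,K$. At the step attaining $a$, every action had index at least $a$. Every action sampled more than once had index at most $a$ when it was last selected. The index of $j$ at count $n$ lies between $u_j-(1+\rho)\beta/\sqrt n$ and $u_j-(1-\rho)\beta/\sqrt n$. It follows that $a<u_*$ and

$$\frac{(1-\rho)^2\beta^2}{(u_j-a)^2}\le n_j\le\frac{(1+\rho)^2\beta^2}{(u_j-a)^2}+1.$$

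Put $N=\sum_j\beta^2/(u_j-a)^2$ and $\xi=\rho+m/K$. Summing over $j$ shows that $N/K$ and $K/N$ are both $1+O(\xi)$. Therefore

$$(1-O(\xi))\,y_j^\circ(N)\le y_j^K\le(1+O(\xi))\,y_j^\circ(N)+1/K.\tag{7}$$

Multiply (7) by $u_j-u_*$, sum over $j$, and use (5). This gives

$$|u(x,y^K)-u_*-s(K)|=O\big(\rho\,s(K)+\min\{1,m/K\}\big),$$

which also holds trivially for $K<2m$.

Now take $K=\lceil U^2k\rceil$. By (5), $0\le s(U^2k)-s(K)\le1/K$. Also $\mathbb E\min\{1,m/K\}\le2\sqrt{m/k}$, and $\rho$ is independent of $U$. Taking expectations and using (6) gives $|v(x)-V(x)|=O(\kappa)$, including the contribution $O(m/k)$ from the event $\rho>3/4$. This is (1).

For (2), take $K=k$. By (5)–(7), the objective $u(x,\cdot)+c/\sqrt k$ at $y^k$ exceeds its value at $y^\circ(N)$ by at most $O(\xi\beta\sqrt{m/k}+m/k)$. The point $y^\circ(N)$ minimizes $u(x,\cdot)+c/\sqrt N$, and the two objectives differ everywhere by $O(\xi\beta\sqrt{m/k})$. On the event $\rho>3/4$, we use that the objective lies in $[0,3]$. Since $\beta\sqrt{m/k}\le1$, we obtain

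$$\mathbb E\big[u(x,y^k)+c(y^k)/\sqrt k\big]\le V(x)+O(\kappa).$$

For every $z$ we have $V(z)\le\mathbb E[u(z,y^k)+c(y^k)/\sqrt k]$. Together these give (2) with $g(x)=\mathbb E\,y^k$ and $e_3=O(\kappa)$. Lemma 1 completes the proof. □

Treating UCB as an approximate best response would give an error bound of order $\beta\sqrt{m/k}$, which is at least $\sqrt{m\ln k/k}$. The error in Theorem 5 does not depend on $\beta$, and is of lower order as $k$ grows with $m$ fixed.

## Conclusion

We have extended no-regret learnability from pretty-good responses to opponents who trade utility against any cost. The learner is unchanged, and only its training opponent is different. For each distribution of precisions and $\delta=0$, the best worst-case error attainable with polynomially many calls is exactly $\Delta D(\nu)$, up to an arbitrarily small fraction of $\Delta$. In particular, the error can be driven to zero in all games if and only if the finite precisions have a nonincreasing density.

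The method requires knowing that distribution and being able to simulate the opponent at the sparring precisions. Our Monte Carlo guarantee covers a single decision with a fixed exploration constant. A guarantee for UCT on deep trees remains open.
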